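# WHEN ESTIMATES BASED ON DENSITY FUNCTIONALS ARE EFFICIENT: THEOREMS OF KOOPMAN–PITMAN–DARMOIS TYPE

Claude

*Autonomous unpublished manuscript*

## Summary

Parameters can be estimated by expressing them through finitely many integrals $\int\phi(x,f(x))\,dx$ and estimating these nonparametrically. We study when this method has the efficient influence function.

Among smooth positive location–scale families on the line with finite information, two integrals suffice exactly for the normal and Student families. Efficient estimates in closed form are given for the latter. For smooth regression curves and Poisson intensities whose gradients are not confined to finitely many hyperplanes, as many integrals as parameters suffice exactly for generalized linear models and a three-parameter Möbius model. For densities under the corresponding condition, with efficiency required in every unit of mass, the list consists of exponential families, power families and three exceptional two-parameter types. With any finite number of integrals having algebraically independent influence functions, an analytic model with at least three parameters must be a curved generalized linear model.

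*AMS subject classification:* Primary 62B05; Secondary 62F12, 62G05.

*Key words and phrases:* Location and scale parameters, density functionals, asymptotic efficiency, exponential families, generalized linear models, Lie algebras.

## 1. Introduction and estimation

Suppose that $f(x)=\sigma^{-1}g((x-\mu)/\sigma)$ for a known symmetric density $g$. Whenever the integrals exist,

$$\mu=\int xf^2\Big/\int f^2,\qquad \sigma=\int g^2\Big/\int f^2. \tag{1}$$

Higgins and Tichenor [10] and Ahmad [1] estimate $\mu$ and $\sigma$ by estimating these integrals, and [1] treats the general functional $\int\gamma f^2$. At the Cauchy distribution the method is fully efficient [10]. Thus two numbers computed from a density estimate carry asymptotically all the information, although the Cauchy family has no sufficient statistic of fixed dimension. Section 4 of [1] suggests that the method competes well with $L$ and $M$ estimates in general.

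This raises the question that Darmois [7], Koopman [11] and Pitman [15] answered for sufficient statistics. Which models admit such a reduction, and by which functionals?

Let $f_\theta$ be positive densities with respect to a $\sigma$-finite measure $\nu$, where $\theta$ ranges over a connected open set $\Theta\subset\mathbb R^p$. We assume that $f_\theta(x)$ is smooth ($C^\infty$) in $\theta$, and that the score $s_\theta=\dot f_\theta/f_\theta$ has mean zero and a finite nonsingular covariance matrix $\mathcal I$. Consider $m$ functionals

$$M(f)=\int\phi(x,f(x))\,d\nu(x)\in\mathbb R^m,\qquad \psi(x,y)=\partial\phi(x,y)/\partial y. \tag{2}$$

Here $\phi$ is measurable in $x$, and smooth in $y$ on an open interval containing $Y_x=\{f_\theta(x):\theta\in\Theta\}$. Under smoothness and tail conditions there are estimates with

$$\hat M=M(f)+\frac1n\sum_{i=1}^n\{\psi(X_i,f(X_i))-\mathrm E\,\psi\}+o_P(n^{-1/2}); \tag{3}$$

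see Bickel and Ritov [5] and Laurent [12]. An asymptotically linear estimate that is regular in the nonparametric model can have no other influence function ([17], Chapter 25).

Let $H$ be differentiable with $H(M(f_\theta))=\theta$. If $H(\hat M)$ has the efficient influence function $\mathcal I^{-1}s_\theta$, then

$$s_\theta(x)=b(\theta)+B(\theta)\,\psi(x,f_\theta(x))\quad\text{a.e.} \tag{4}$$

for a vector $b$ and a $p\times m$ matrix $B$. Conversely, suppose that (4) holds with $B$ continuous and that $M(f_\theta)$ can be differentiated under the integral. Then $B\dot M=\mathcal I$, so a consistent root of $B(\theta)\{\hat M-M(f_\theta)\}=0$ is efficient. We therefore call $\psi$ *efficient* if (4) holds for every $\theta$.

The same question arises for curves that need not integrate to one. Suppose that $X$ has a known law $\nu$, and that $Y$ given $X$ follows a natural exponential family with mean $f(X)$ and variance $v(X,f(X))$. The influence function of (2) is $\psi\,(Y-f)$ and the score is $\dot f\,(Y-f)/v$. With $u=v\psi$, efficiency now means

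$$\dot f_\theta(x)=B(\theta)\,u(x,f_\theta(x))\quad\text{a.e., for every }\theta. \tag{5}$$

Replicated Poisson processes with intensity $f_\theta$ give (5) with $v=y$. Equation (4) is itself the case of (5) with the $m+1$ functions $u=(y,y\psi)$.

Section 2 solves (5) in two settings: for $m=p$ under a mild nondegeneracy condition, and for arbitrary $m$ in analytic models with $p\ge3$ and algebraically independent $u_k$. Section 3 applies this to densities. It shows that when $m=p$ and efficiency holds in every unit of mass, the weighted integrals of [1], with a general exponent, are essentially the only new possibility apart from three exceptional types. Section 4 settles the case of two functionals for smooth positive location–scale families, with no condition on units and no equivariance assumed.

When $\phi$ is linear in $y$, (4) is the classical condition for attaining the Cramér–Rao bound and yields exponential families (Wijsman [18]). Power families are the $\alpha$-families of Amari and Nagaoka [2], and the fact that they satisfy (4) is implicit in the duality theory there. Naudts [14] characterizes deformed exponential families by a modified information inequality. Gayen and Kumar [8] prove a Koopman–Pitman–Darmois theorem for power families, with sufficiency defined through a prescribed modified likelihood. In the present paper the information is Fisher's and the nonlinearity is not prescribed. Beran's efficient minimum distance estimates [4] use the whole density estimate, whereas we retain finitely many numbers.

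Lie's classification of algebras of vector fields on the line [13] is one of our tools. It plays a similar role in Gorman's theorem on Engel curves [9], as explained by Russell and Farris [16]. There the differential equations are integrable for all initial values. Here only one solution is given for each $x$, and the main step is to show that a Lie algebra is present nevertheless.

## 2. Efficient functionals of a curve

In this section $f_\theta(x)$ is real and smooth in $\theta$, and for each $\theta$ the components of $\dot f_\theta$ are linearly independent modulo null functions. A prime denotes $\partial/\partial y$. Conclusions hold outside one null set of $x$.

In both theorems below, the components of $u(\cdot,f_\theta(\cdot))$ are also linearly independent. We may then assume that (5) holds for all $x$ and $\theta$. To see this, discard the exceptional sets for a countable dense set of $\theta$. For those $\theta$ the vectors $(u,\dot f_\theta)$, as $x$ varies, span at most $m$ dimensions, and by continuity this holds for all $\theta$. The vectors $u$ alone span $m$ dimensions, which gives (5) everywhere. Solving (5) at $m$ suitable points shows that $B$ is smooth, and analytic if $f$ and $u$ are.

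If $u(x,f_\theta(x))=0$ for one $\theta$, uniqueness for ordinary differential equations along paths shows that $f_\theta(x)$ is constant in $\theta$. All other points $x$ are called *active*.

A *link* is a function $\Lambda(x,y)$, smooth in $y$ near $Y_x$, with $\Lambda'\ne0$. The model is *generalized linear with $m$ terms* if

$$\Lambda(x,f_\theta(x))=\sum_{k=1}^m a_k(\theta)T_k(x) \tag{6}$$

for some link and smooth $a_k$. It is called curved if $m>p$. Every such model satisfies (5) with $u=T/\Lambda'$.

**LEMMA 2.1.** *Assume (5), with linearly independent components as above. Suppose that $u\wedge(u'-\alpha)=0$ on every $Y_x$, for a fixed $\alpha\in\mathbb R^m$. Given $\theta_0$, there is a representation (6) with $\Lambda(x,f_{\theta_0}(x))=0$ such that, at active $x$,*

$$\Lambda'u=\alpha\Lambda+T(x)\quad\text{on }Y_x. \tag{7}$$

PROOF. At an active point $u'=\alpha+\lambda(y)u$ with $\lambda$ smooth. Solve $\Lambda''=-\lambda\Lambda'$ with $\Lambda=0$ and $\Lambda'=1$ at $f_{\theta_0}(x)$. Then $(\Lambda'u)'=\alpha\Lambda'$, which gives (7) with $T(x)=u(x,f_{\theta_0}(x))$. Hence $z=\Lambda(x,f_\theta(x))$ satisfies
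$$\dot z=B(\theta)\{\alpha z+T(x)\},\qquad z(\theta_0)=0.$$
Integrating this linear equation along a path gives (6). The $a_k$ are unique and smooth because the $T_k$ are independent. At inactive points take $T=0$ and $\Lambda=y-f_{\theta_0}(x)$. QED

The next lemma is Lie's [13]. We include a proof because we need it for smooth functions on a whole interval.

**LEMMA 2.2.** *Let $L$ be a finite-dimensional space of smooth functions on an open interval, without a common zero and closed under $[v,w]=vw'-wv'$. Then $\dim L\le3$. If $\dim L=3$, then $L\cong\mathfrak{sl}_2(\mathbb R)$.*

PROOF. Regard the elements as vector fields. Near any point choose a coordinate $t$ in which one of them is $\partial_t$. Then $L$ is closed under $d/dt$, so its elements are analytic in $t$. The set where an element vanishes to infinite order is therefore open and closed, and nonzero elements have finite order everywhere.

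Let $k$ be the largest order at $t=0$. Differentiation produces all smaller orders, so $\dim L=k+1$. If $v$ has order $k\ge1$, then $[v,dv/dt]$ has order $2k-2$. Thus $k\le2$.

If $k=2$, take a basis with leading terms $1,t,t^2$. Its brackets have leading terms $1,2t,t^2$, so $[L,L]=L$ and $L$ is simple. The elements vanishing at $0$ form a two-dimensional subalgebra, which excludes $\mathfrak{so}_3$. QED

**THEOREM 2.1.** *Assume that for no $\theta$ does a finite union of hyperplanes through the origin contain $\dot f_\theta(x)$ for almost all $x$. Then (5) has a solution with $m=p$ if and only if one of the following holds.*

*(i) The model is generalized linear with $p$ terms.*

*(ii) $p=3$ and, at each $x$ where $f_\theta(x)$ depends on $\theta$,*

$$\Lambda(x,f_\theta(x))=G_\theta(r(x)). \tag{8}$$

*Here $G_\theta$ is a real Möbius transformation depending smoothly on $\theta$, $r(x)\in\mathbb R\cup\{\infty\}$, and $\Lambda(x,\cdot)$ is a local diffeomorphism into $\mathbb R\cup\{\infty\}$.*

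*Moreover, every solution $u$ either satisfies the conclusion of Lemma 2.1, or satisfies $\Lambda'u_k=P_k(\Lambda)$ at active points for a representation (8) and a fixed basis $(P_k)$ of the polynomials of degree at most two.*

PROOF. Case (i) is sufficient, as noted above. In case (ii) the derivatives of $z=G_\theta(r)$ in $\theta$ are quadratic polynomials in $z$. So we may take $u=(1,\Lambda,\Lambda^2)/\Lambda'$, and $u=0$ where $f_\theta(x)$ is constant. We prove necessity in three steps.

*Step 1: the structure functions are constant.* Since $B$ is invertible, there is a smooth frame of vector fields $V_1,\dots,V_p$ on $\Theta$ with $V_kf=u_k(x,f)$ for all $x$. Write $[V_j,V_k]=\sum_lA^l_{jk}(\theta)V_l$. Applying this to $f$ gives

$$[u_j,u_k]=\sum_lA^l_{jk}(\theta)\,u_l\quad\text{at }y=f_\theta(x). \tag{9}$$

We show that the $A^l_{jk}$ are constant. It suffices to treat $p\ge2$ and $A_l=A^l_{12}$. Applying $V_i$ to (9) gives
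$$\sum_l(V_iA_l)\,u_l=\Big([u_1,u_2]'-\sum_lA_lu_l'\Big)u_i.$$
Thus every nonzero vector $u(x,f_\theta(x))$ is an eigenvector of the matrix $(V_iA_l)$, which does not depend on $x$. By hypothesis these vectors do not lie in finitely many proper subspaces. The matrix is therefore scalar:

$$V_iA_l=\rho(\theta)\,\delta_{il}. \tag{10}$$

Suppose that $\rho\ne0$ on an open set. If $p\ge3$, then $0=[V_1,V_2]A_3=\rho A_3$. So $A_3=0$ there, which contradicts $V_3A_3=\rho$.

If $p=2$, apply $[V_1,V_2]=A_1V_1+A_2V_2$ to $A_1$ and to $A_2$. This gives $V_2\log|\rho|=-A_1$ and $V_1\log|\rho|=A_2$. Applying the same identity to $\log|\rho|$ gives
$$-2\rho=A_1A_2-A_2A_1=0,$$
again a contradiction. Hence $\rho\equiv0$.

*Step 2: there are finitely many types of points.* By Step 1, the real span $\mathfrak g$ of the $V_k$ is a Lie algebra. At an active $x$ the interval $Y_x$ is open. By (9), $V_k\mapsto u_k(x,\cdot)$ is a homomorphism of $\mathfrak g$ onto an algebra $L_x$ to which Lemma 2.2 applies.

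If $\dim L_x\le2$, then

$$[u_j,u_k]=\alpha_ku_j-\alpha_ju_k,\qquad \alpha_k=-\operatorname{tr}(\operatorname{ad}u_k). \tag{11}$$

Here $-\alpha_k$ is an eigenvalue of $\operatorname{ad}u_k$ on $L_x$, hence of $\operatorname{ad}V_k$ on $\mathfrak g$. So only finitely many vectors $\alpha$ occur. We call $\alpha$ the type of $x$.

If $\dim L_x=3$, we call the kernel of the homomorphism the type of $x$. It is an ideal containing the radical of $\mathfrak g$, and there are finitely many such ideals.

Fix $\theta_0$. By hypothesis, the vectors $u(x,f_{\theta_0}(x))$ belonging to some one type span $\mathbb R^p$. Suppose that this type is a vector $\alpha$. Comparing (9) and (11) gives $\sum_lA^l_{jk}U_l=\alpha_kU_j-\alpha_jU_k$ for all $U\in\mathbb R^p$. Then (9) says that $u\wedge(u'-\alpha)=0$ for every $x$, and Lemma 2.1 gives (i).

*Step 3: the Möbius case.* Suppose instead that the spanning type is an ideal. Its elements annihilate a spanning set, so it is zero and $\mathfrak g\cong\mathfrak{sl}_2(\mathbb R)$. After a constant change of basis, we have at every active point
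$$[u_0,u_1]=u_0,\qquad [u_0,u_2]=2u_1,\qquad [u_1,u_2]=u_2.$$
Any three functions satisfy $u_0[u_1,u_2]-u_1[u_0,u_2]+u_2[u_0,u_1]=0$, so $u_0u_2=u_1^2$. Put $\Lambda=u_1/u_0$ where $u_0\ne0$, and $1/\Lambda=u_1/u_2$ where $u_2\ne0$. These sets cover $Y_x$, and on them $u_0\Lambda'=1$ and $u_2(1/\Lambda)'=-1$ respectively. Thus $\Lambda$ is a local diffeomorphism with $\Lambda'u_k=\Lambda^k$.

The functions $z_x(\theta)=\Lambda(x,f_\theta(x))$ all solve the Riccati system $V_kz=z^k$. Distinct solutions never meet, and the cross-ratio of four is constant. Since $u$ spans $\mathbb R^3$, the function $r(x)=z_x(\theta_0)$ takes distinct values at three points $x_i$. Let $G_\theta$ send $r(x_i)$ to $z_{x_i}(\theta)$ for $i=1,2,3$. Constancy of cross-ratios gives (8). QED

*Remark 2.1.* Case (ii) contains the Emax dose–response curve $f=\theta_1+\theta_2x/(\theta_3+x)$, with $x\ge0$ and $\theta_2,\theta_3>0$. Its derivatives span the same space as $1,f,f^2$. With normal errors of constant variance, the integrals of $f$, $f^2$ and $f^3$ are therefore efficient.

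Such a model is not of type (i). Otherwise four points with distinct $r(x)$ would give a relation $\sum_{i=1}^4h_i(z_i)=0$, with $h_1$ nonconstant, on a piece of a hypersurface of constant cross-ratio. For fixed $z_4$, that hypersurface is given by a linear relation among the $1/(z_i-z_4)$. Pexider's equation then makes $h_1$ affine in $1/(z_1-z_4)$ for a whole interval of $z_4$, which is impossible.

We next allow any finite number of functionals.

**THEOREM 2.2.** *Let $p\ge3$, let $f$ be analytic in $\theta$ and $u$ analytic in $y$, and assume (5). Suppose that, for each $\theta$, no nonzero homogeneous polynomial in $u(x,f_\theta(x))$ vanishes on a set of positive measure. Then the model is generalized linear with at most $m$ terms.*

PROOF. Put $\omega_k=\sum_jB_{jk}\,d\theta_j$ and $\omega_U=\sum_kU_k\omega_k$, so that $df=\sum_ku_k(x,f)\,\omega_k$. If $\omega_m=\sum_{k<m}c_k\omega_k$ with constant $c_k$, replace $u_k$ by $u_k+c_ku_m$ and drop $u_m$. This preserves the hypotheses. So we may assume that the $\omega_k$ are linearly independent over $\mathbb R$, and by analyticity they are so on every open set. Under this assumption we verify the hypothesis of Lemma 2.1.

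*Step 1: a common integrating factor.* The following computation is familiar from linear pencils of foliations; see Cerveau [6]. From $d(df)=0$ we obtain $\omega_U\wedge d\omega_U=0$ at $\theta$ whenever $U=u(x,f_\theta(x))$. By hypothesis this quadratic identity holds for all $U$, so

$$\omega_j\wedge d\omega_k+\omega_k\wedge d\omega_j=0. \tag{12}$$

Work near a point $\theta_0$, and number the forms so that $\omega_1,\dots,\omega_p$ is a coframe there. Let $\iota_j$ denote contraction with the $j$th dual field. For $k\le p$, apply $\iota_j$ to (12) and sum over $j\le p$ to get
$$(p-1)\,d\omega_k=\omega_k\wedge\sum_j\iota_j\,d\omega_j.$$
Thus $d\omega_k=\beta\wedge\omega_k$ for one form $\beta$ and all $k\le p$. For $k>p$, (12) gives $\omega_j\wedge(d\omega_k-\beta\wedge\omega_k)=0$ for all $j\le p$. Since $p\ge3$, the same formula holds for these $k$.

Differentiating gives $d\beta\wedge\omega_j=0$, so $d\beta=0$. Write $\beta=-de/e$ with $e(\theta_0)=1$. Then $e\omega_k=d\eta_k$ for linearly independent analytic functions $\eta_k$ vanishing at $\theta_0$.

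*Step 2: the level sets.* For $U$ with $\omega_U(\theta_0)\ne0$, let $Z_U$ be the germ at $\theta_0$ of the hypersurface $U\cdot\eta=0$. For almost every $x$ we may take $U$ and $U'$ to be the values of $u$ and $u'$ at $(x,f_{\theta_0}(x))$. Since $e\,df=u(x,f)\cdot d\eta$, the level set of $f$ through $\theta_0$ is $Z_U$. Also
$$d\{u(x,f)\cdot\eta\}=\{e+u'(x,f)\cdot\eta\}\,df,$$
so the last factor in braces is constant on level sets of $f$. Hence

$$e-1+U'\cdot\eta=0\quad\text{on }Z_U. \tag{13}$$

*Step 3: a local Bertini argument.* Let $E_0$ be the span of the $\eta_k$, and let $E$ be the span of $E_0$ and $e-1$. Solve $U\cdot\eta=0$ for one coordinate. The Taylor coefficients of restrictions to $Z_U$ are then rational in $U$. So outside a proper algebraic cone the spaces $E_0|_{Z_U}$ and $E|_{Z_U}$ have constant dimensions, and the kernel $K_U\subset E$ of restriction varies analytically with $U$. Call such $U$ generic.

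Almost every $x$ gives a generic $U$. By (13), therefore, $E|_{Z_U}=E_0|_{Z_U}$ for all generic $U$. We claim that $K_U$ is then spanned by $U\cdot\eta$.

Let $F_U\in K_U$ be a nonzero local analytic section. Factor it as $F_U=\lambda\,(U\cdot\eta)^j$, with $\lambda$ analytic in $(U,\theta)$ and $j\ge1$ maximal. Differentiating $j$ times in $U$ shows that
$$\lambda\,\eta_{k_1}\cdots\eta_{k_j}\big|_{Z_U}\in E|_{Z_U}=E_0|_{Z_U}$$
for all indices. Thus multiplication by $\lambda\eta_k^{j-1}$ preserves a nonzero finite-dimensional space of analytic germs on $Z_U$. This multiplier satisfies a polynomial equation with constant coefficients, so it is constant on $Z_U$.

If $j\ge2$, the constant is zero, because $\eta_k(\theta_0)=0$. Then $\lambda$ vanishes on every $Z_U$, contrary to maximality. So $j=1$, and $\lambda$ equals a constant $c_U$ on $Z_U$. The section $F_U-c_U\,U\cdot\eta$ is divisible by $(U\cdot\eta)^2$ and must therefore vanish. This proves the claim.

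By (13) we now have $e=1-\alpha\cdot\eta$, where $U'-\alpha$ is a multiple of $U$. The vector $\alpha$ does not depend on $x$, since the $\eta_k$ are independent. Further, $\beta=\omega_\alpha$. The identities $d\omega_k=\omega_\alpha\wedge\omega_k$ extend to $\Theta$ by analyticity and determine $\alpha$ on any open set, so $\alpha$ does not depend on $\theta_0$ either. Letting $\theta_0$ run through a countable dense set gives $u\wedge(u'-\alpha)=0$ on $Y_x$ for almost all $x$. Lemma 2.1 applies. QED

*Remark 2.2.* Algebraic independence cannot be dropped. On $\mathbb R^2$ the model
$$f=e^{\theta_3}\big/\big(1+e^{-\theta_1x_1-\theta_2x_2}\big)$$
satisfies (5) with $u=(y,x_1y,x_2y,x_1y^2,x_2y^2)$. Suppose that (6) held for some $m$, and set $\theta_3=0$. Any $m+1$ pairwise nonparallel points $x$ would give a linear relation among functions of the forms $\theta_1x_1+\theta_2x_2$. Differentiating in directions that annihilate all terms but one shows that each function occurring is a polynomial. But each is nonconstant and has the finite limit $\Lambda(x,1)$ at $+\infty$.

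## 3. Efficient functionals of a density

Replacing $\nu$ by $\nu/\lambda$ multiplies all densities by $\lambda$ and leaves the experiment unchanged. We call $\psi$ *efficient in every unit* if $\psi(x,\lambda y)$ is efficient for every $\lambda>0$. For functionals $\int\gamma_kf^{q_k}\,d\nu$, with arbitrary weights and exponents, this is the same as efficiency.

**THEOREM 3.1.** *Assume that for no $\theta$ does a finite union of affine hyperplanes contain $s_\theta(x)$ for almost all $x$. There is a $\psi$ with $m=p$ that is efficient in every unit if and only if the family has one of the following forms, with smooth coefficients $a_k$.*

*(a) Exponential: $f_\theta=h\exp\{a_0(\theta)+\sum_{k=1}^pa_k(\theta)T_k\}$.*

*(b) Power: $f_\theta^{\,1-q}=\sum_{k=0}^pa_k(\theta)T_k$ for some $q\ne1$.*

*(c) Exceptional: $p=2$ and $f_\theta=h\exp\{a_0(\theta)+\kappa W\}$, where $\kappa\neq0$ is constant and $W$ is one of*

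$$\log\left|\frac{r-a_1}{r-a_2}\right|,\qquad \frac{a_1}{r-a_2},\qquad \arctan\frac{r-a_1}{a_2}. \tag{14}$$

*Here $r=r(x)\in\mathbb R\cup\{\infty\}$, and respectively $a_1\ne a_2$, $a_1\ne0$, $a_2\ne0$.*

*Unless the family has form (c), every such $\psi$ is given either by $\psi_k=\gamma_k(x)+c_k\log y$, or by $\psi_k=\gamma_k(x)y^{q-1}+c_k$ with one common exponent.*

PROOF. The $(p+1)$-parameter model $e^\tau f_\theta$ satisfies (5) with $(u_0,\dots,u_p)=(y,y\psi)$. Its gradient is proportional to $(1,s_\theta)$, so Theorem 2.1 applies. Every $x$ is active and $Y_x=(0,\infty)$.

Suppose that (7) holds, with base point $(0,\theta_0)$, and put $h=f_{\theta_0}$. The component $u_0=y$ gives $y\Lambda'=\alpha_0\Lambda+T_0$. Hence $T_0\ne0$, and

$$\Lambda=T_0\log(y/h)\quad\text{if }\alpha_0=0,\qquad \Lambda=\frac{T_0}{\alpha_0}\{(y/h)^{\alpha_0}-1\}\quad\text{otherwise}. \tag{15}$$

Dividing (6) by $T_0$ gives (a), or (b) with $q=1-\alpha_0$. The formula $\psi_k=(\alpha_k\Lambda+T_k)/(y\Lambda')$ gives the stated forms of $\psi$.

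In the Möbius case $y\Lambda'=P_0(\Lambda)$. A fixed Möbius change of $\Lambda$ reduces $P_0(z)$ to $z/\kappa$, $1/\kappa$ or $(1+z^2)/\kappa$. Put $t=\kappa^{-1}\log(y/h(x))$. For a suitable $h$, the function $\Lambda$ is then $\pm e^t$, $t$ or $\tan t$ respectively. Set $\tau=0$, and choose the coordinate $r$ so that $r(x_0)=\infty$ at some point $x_0$.

In the first case $G_\theta(\infty)$ is finite and nonzero, so $G_\theta(r)=c\,(r-a_1)/(r-a_2)$. In the second it is finite, so $G_\theta(r)=c+a_1/(r-a_2)$. In the third, put $a_1+ia_2=G_\theta^{-1}(i)$. Then
$$\arctan G_\theta(r)=c+\arctan\{(r-a_1)/a_2\}\pmod\pi.$$
By continuity, the difference between the multiples of $\pi$ needed at two points does not depend on $\theta$, so it can be absorbed in $h$. This proves (c).

For the converse, take $\psi_k=T_k$ in case (a). In case (b) the scores lie in $f_\theta^{q-1}\operatorname{span}(T)$. Take $\psi_k=\gamma_ky^{q-1}$, where the $\gamma_k$ span the elements of $\operatorname{span}(T)$ that vanish at a fixed point. Together with the positive function $f_\theta^{1-q}$ they span $\operatorname{span}(T)$, which gives (4). In case (c) take respectively
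$$\psi=\varepsilon(x)(e^t,e^{-t}),\qquad (t,t^2),\qquad(\cos2t,\sin2t),$$
where $\varepsilon(x)$ is the sign of $(r-a_1)/(r-a_2)$. Differentiation shows that $\partial W/\partial a_1$ and $\partial W/\partial a_2$ lie in the span of $1,\psi_1,\psi_2$ at $t=W$. This span is unchanged by translations of $t$. QED

For analytic families with algebraically independent influence functions, the condition on units is not needed.

**THEOREM 3.2.** *Let $p\ge3$, let $f$ be analytic in $\theta$, and let $\psi$ be efficient and analytic in $y$. Suppose that, for each $\theta$, no nonzero polynomial in $\psi(X,f_\theta(X))$ vanishes with positive probability. Then the family is generalized linear with at most $m+1$ terms. If $m=p$, it has form (a) or (b), or it is generalized linear with $p$ terms.*

PROOF. Apply Theorem 2.2 to $u=(y,y\psi)$. Now let $m=p$. If the $p+1$ forms $\omega_k$ are dependent over $\mathbb R$, the reduction at the start of that proof leaves $p$ terms. Otherwise (7) holds for $u$ itself, and (15) gives (a) or (b). QED

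*Remark 3.1.* For $m=p$ the polynomial condition concerns the scores alone, and it holds if the score vector has a density. The last alternative does occur. An example is the skew-symmetric family $2h(x)G(\theta\cdot x)$ (compare Azzalini [3]), where $h$ is an even density on $\mathbb R^p$ and $G$ is the normal or logistic distribution function.

## 4. Location and scale

We return to $f=\sigma^{-1}g((x-\mu)/\sigma)$ with $\mu\in\mathbb R$ and $\sigma>0$. The functionals may depend on $g$ in any way, and $g$ need not be symmetric.

**THEOREM 4.1.** *Let $g$ be smooth and positive on the line, with finite Fisher information for location and scale. There is an efficient $\psi$ with $m=2$ if and only if $g$ is, up to location and scale, a normal density or a Student density with $d>0$ degrees of freedom.*

PROOF. The normal family has the efficient pair $\psi=(x,x^2)$. For the Student family put $q=1+2/(d+1)$ and $z=(x-\mu)/\sigma$. Then $f^{q-1}$ is proportional to $1/(d+z^2)$, and the scores are

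$$\frac{(d+1)z}{\sigma(d+z^2)},\qquad \frac d\sigma-\frac{d(d+1)}{\sigma(d+z^2)}. \tag{16}$$

So $\psi=qy^{q-1}(1,x)$ is efficient.

Conversely, suppose that an efficient pair exists. Finite information gives $\int|g'|<\infty$, so $g\to0$ at infinity. We may assume that $g$ has its maximum at $0$. Put $\ell=\log g$, and let $\mathcal A$ be the three-dimensional span of $1,\ell',z\ell'$. In this proof primes denote derivatives in $z$.

By the opening remarks of Section 2, outside one null set $\psi_k(x,f_\theta(x))$ is a combination of $1,\ell'(z),z\ell'(z)$ with coefficients smooth in $\theta$. Taking $\mu=x$ and $\sigma=g(0)/y$ shows that $\psi$ has a version smooth in $(x,y)$.

Let $\mathcal U$ be the space of all smooth $w(x,t)$ on $\mathbb R^2$ such that

$$z\mapsto w(\mu+\sigma z,\ \ell(z)-\log\sigma)\quad\text{belongs to }\mathcal A\text{ for all }\mu,\sigma. \tag{17}$$

It contains $1$ and the $\psi_k(x,e^t)$, so $w\mapsto w(z,\ell(z))$ maps $\mathcal U$ onto $\mathcal A$. It is invariant under $w\mapsto w(b+cx,t-\log c)$ for $c>0$, and hence under $\partial_x$ and $D=x\partial_x-\partial_t$.

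*Step 1: $\mathcal U$ is finite-dimensional and consists of analytic functions.* Let $\Gamma_\theta$ be the graph of $\log f_\theta$. The graphs through a point $(x,t)$ have slopes $e^t\ell'(z)/g(z)$, $z\in\mathbb R$, and these are not all equal.

Fix $\theta_0$. Choose three points of $\Gamma_{\theta_0}$ whose $z$-values determine the elements of $\mathcal A$. Through each point choose a graph transversal to $\Gamma_{\theta_0}$. For $\theta$ near $\theta_0$, the graph $\Gamma_\theta$ meets these three graphs in points that still determine the elements of $\mathcal A$. So any $w\in\mathcal U$ that vanishes on the three graphs vanishes on all nearby $\Gamma_\theta$, and these cover a neighbourhood of $\Gamma_{\theta_0}$.

The subspace $\mathcal U_0$ of functions vanishing near $\Gamma_{\theta_0}$ thus has codimension at most $9$. A vector $\mathbf w$ representing a basis of $\mathcal U/\mathcal U_0$ satisfies $\partial_x\mathbf w=N_1\mathbf w$ and $D\mathbf w=N_2\mathbf w$ near $\Gamma_{\theta_0}$, with constant matrices $N_i$. It is therefore analytic there. The graphs cover the plane, so every element of $\mathcal U$ is analytic, and $\mathcal U_0=0$.

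*Step 2: a first equation for $g$.* Since $[\partial_x,D]=\partial_x$, all positive powers of $\partial_x$ have trace zero on $\mathcal U$, so $\partial_x$ is nilpotent. Its kernel in $\mathcal U/\mathbb R$ is invariant under $D$. After complexification there is thus a nonconstant $w$ such that $\partial_xw$ and $Dw-\lambda w$ are constant for some $\lambda$. Up to a factor and an additive constant, $w$ is one of
$$x+\kappa e^{-t},\qquad t,\qquad e^{ct}\quad(c\ne0).$$

In the first case, take real parts in (17) to get $(z-a)g+\kappa=(b_0+b_1z)g'$. Integration over $[R,2R]$ gives $\kappa R=o(R)$, so $\kappa=0$. If $b_1\ne0$, evaluation at $z=-b_0/b_1$ gives $a=-b_0/b_1$. Then $\ell'$ is constant, which is impossible. So $\ell'$ is affine and $g$ is normal.

In the other two cases, put $K=\ell-\ell(0)$ or $K=e^{-c(\ell-\ell(0))}-1$ respectively. Since $\ell'(0)=0$, condition (17) becomes
$$(b_0+b_1z)K'=K,\qquad K(0)=0,$$
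with complex $b_0,b_1$. If $b_0\ne0$, then $K$ vanishes on a half-line, contrary to $g\to0$. So $b_0=0$, and smoothness at $0$ forces $K=Cz^j$ for a positive integer $j$ and some $C\ne0$. In either case

$$\ell'(z)=-\frac{z^{j-1}}{c_0+c_1z^j},\qquad c_0\ne0. \tag{18}$$

The constants $c_0,c_1$ are real because $\ell$ is real, and $j$ is even because $0$ is a maximum. In particular $g$ is even.

*Step 3: $j=2$.* Functions of $t$ alone restrict to even functions of $z$, whereas $\ell'$ is odd. So some element of $\mathcal U$ depends on $x$. By nilpotence, repeated differentiation in $x$ yields an element $xP(t)+Q(t)$ with $P\not\equiv0$, and then $P\in\mathcal U$ as well. Taking odd and even parts in (17) gives
$$zP(\ell)=b_0\ell',\qquad P(\ell)=a+b_1z\ell'.$$
Here $b_0\ne0$, because $P$ is analytic and nonzero. Thus $(b_0-b_1z^2)\ell'=az$, and comparing orders at $0$ gives $j=2$. The integrable positive solutions of (18) with $j=2$ are the normal and Student densities. QED

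We now show that the Student case is attained by a direct extension of (1). Let $k$ be a bounded symmetric density supported on $[-1,1]$. Put $a_n=n^{-1/3}$, $\tau_n=n^{-3/5}$ and
$$\hat f(x)=(na_n)^{-1}\sum_{i=1}^nk((x-X_i)/a_n).$$
With $q=1+2/(d+1)$, define

$$\hat\mu=\frac{\int x\,(\hat f-\tau_n)_+^q}{\int(\hat f-\tau_n)_+^q},\qquad \hat\sigma=\left(\frac{\int g^q}{\int(\hat f-\tau_n)_+^q}\right)^{1/(q-1)}, \tag{19}$$

with arbitrary values if the denominator vanishes.

**THEOREM 4.2.** *Let $g$ be the Student density with $d>0$ degrees of freedom, and let the observations be independent with density $f$. Then $n^{1/2}(\hat\mu-\mu,\hat\sigma-\sigma)$ is asymptotically normal with mean zero and covariance matrix*
$$\mathcal I^{-1}=\sigma^2\operatorname{diag}\Big(\frac{d+3}{d+1},\ \frac{d+3}{2d}\Big).$$

PROOF. Let $\gamma(x)$ be $1$ or $x$. The estimates (19) solve the two equations $\int\gamma f_\theta^q=\int\gamma(\hat f-\tau_n)_+^q$. By (16) and Section 1, it suffices to prove (3) for the right-hand side, with $\psi=q\gamma f^{q-1}$.

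Write $N=na_n$ and $\tau=\tau_n$, so that $N\tau=n^{1/15}$. We use the bounds
$$f^{q-1}\asymp(1+x^2)^{-1},\qquad |f''|\le Cf,\qquad \sup_{|t|\le1}f(x+t)\le Cf(x).$$

Let $Z$ count the observations within $a_n$ of $x$. Then $\hat f(x)\le\|k\|_\infty Z/N$, so $\hat f(x)>\tau$ requires $Z\ge j_0=N\tau/\|k\|_\infty$. For $j\ge j_0$,
$$\mathrm P(Z=j)\le(e\,\mathrm EZ/j)^j\le(C_1f(x)/\tau)^j.$$
Put $S=\{x:2C_1f(x)\ge\tau\}$. Off $S$, for large $n$,
$$\mathrm E(\hat f-\tau)_+^q\le(C_1f/\tau)^q\sum_{j\ge j_0}j^q2^{q-j}\le n^{-1}f^q.$$
Also $\int_{S^c}|\gamma|f^q=O(\tau)$. So $S^c$ contributes $O_P(\tau)$ to the error.

On $S$ put $\Delta=(\hat f-\tau-f)/f$. We have
$$|\mathrm E\hat f-f|\le Ca_n^2f,\qquad \operatorname{Var}\hat f\le Cf/N,\qquad \mathrm E(\hat f-\mathrm E\hat f)^4\le C(f^2/N^2+f/N^3).$$
Since $1/(Nf)\le\tau/f\le2C_1$ on $S$, it follows that $\mathrm E(\Delta^2+\Delta^4)\le C(a_n^4+\tau/f)$. Since $1<q<3$, all real $\Delta$ satisfy
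$$|(1+\Delta)_+^q-1-q\Delta|\le C(\Delta^2+\Delta^4).$$
Moreover $\int_S|\gamma|f^{q-1}=O(\log n)$. Consequently
$$\int\gamma(\hat f-\tau)_+^q-\int\gamma f^q=\int_S\psi\,(\hat f-\mathrm E\hat f)+O_P(a_n^2+\tau\log n).$$

The remainder is $o_P(n^{-1/2})$. The main term is the centered average of the $\psi_n(X_i)$, where $\psi_n$ is the convolution of $\psi1_S$ with the scaled kernel. Since $\psi_n\to\psi$ pointwise and boundedly, $\operatorname{Var}\{(\psi_n-\psi)(X_1)\}\to0$. This proves (3). QED

## 5. Concluding remarks

1. The efficiency found in [10] is the case $d=1$, $q=2$ of Theorem 4.1. For every other smooth positive shape with finite information, outside the normal and Student families, no pair of functionals (2) is efficient at all $(\mu,\sigma)$. This includes the logistic, hyperbolic secant and Gumbel shapes. Since maximum likelihood is an $M$ estimate, this limits the comparison proposed in [1], however the two functionals are chosen.

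2. The number of functionals matters. If $1/g$ is a polynomial of degree $N$, the scores are $f$ times polynomials of degree at most $N$. The integrals $\int x^jf^2$, $0\le j\le N$, which belong to the class of [1], are then efficient.

3. The classification theorems concern influence functions. Estimates satisfying (3) have been constructed here only for the Student family. In other models their existence depends on the usual smoothness and tail conditions, which play no part in the proofs of necessity.

4. Two cases are not settled. The first is $m>p$ outside the hypotheses of Theorem 2.2, where Remark 2.2 shows that further models occur. The second concerns densities with $m=p$ and efficiency in a single unit, when neither Theorem 3.2 nor Theorem 4.1 applies.
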